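\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\tN}{\widetilde N}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}{\mathsf m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\large\bf Sharp moment thresholds for mean-field stochastic linear quadratic control driven by L\'evy processes with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
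This paper studies the moments of the optimal state in mean-field stochastic linear-quadratic control with jumps. The coefficients are bounded and random, the weights satisfy the standard positivity condition, and the jump coefficients are dominated by a bounded jump size $\rho\in L^2(\nu)$. Suppose that the control and its mean are absent from the Brownian term, and let $p>2$. We prove that the optimal state has a finite $p$-th moment for all such data if and only if $r^{p/(p-1)}\nu(\rho>r)\to0$ as $r\downarrow0$. Thus the critical exponent is the conjugate of the Blumenthal--Getoor index, whatever the size of the coefficients. For each system satisfying nondegeneracy conditions, this is the exact moment exponent for a Baire-generic terminal weight. If the control enters both the jump term and the Brownian term nondegenerately, a nonzero optimal terminal state generically has no moment of order above two. We also obtain an exact $L^p$ criterion for a class of monotone nonlinear forward-backward equations with jumps whose forward coefficients do not involve $Z$, and show that the moment threshold limits the Wasserstein convergence rate of the many-agent problem.

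\section{Introduction}\label{sec1}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\PP)$. It carries a real Brownian motion $W$ and an independent Poisson random measure $N(dt,dz)$, whose intensity $\nu\ne0$ is a $\sigma$-finite measure on a standard Borel space $U_0$. Let $\tN$ be the compensated measure and $(\cF_t)$ the augmented filtration generated by $W$ and $N$. The size of a jump is measured by a fixed measurable function
\[
\rho:U_0\to(0,1],\qquad \int\rho^2\,d\nu<\infty .
\]
For a L\'evy measure one takes $\rho(z)=1\wedge|z|$. The Blumenthal--Getoor index \cite{BG} is
\[
\iota=\inf\Big\{s>0:\int\rho^s\,d\nu<\infty\Big\}\in[0,2].
\]

With a bar denoting expectation, the state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=(AX+A_1\bar X+Bu+B_1\bar u)\,dt+(CX+C_1\bar X+Du+D_1\bar u)\,dW\\
&\quad+\int_{U_0}\big(\alpha X(t-)+\alpha_1\bar X+\beta u+\beta_1\bar u\big)\tN(dt,dz),\\
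X(0)&=x\in\RR^n,
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{cost}
J(u)=\EE\Big\{\ip{GX(T)}{X(T)}+\int_0^T\big(\ip{QX}{X}+\ip{Q_1\bar X}{\bar X}+\ip{Ru}{u}+\ip{R_1\bar u}{\bar u}\big)dt\Big\}.
\end{equation}
All coefficients are random and bounded, the jump coefficients are bounded by a multiple of $\rho$, the weights are nonnegative, and $R$ is uniformly positive. These are assumptions (A1)--(A3) of Section~\ref{sec3}. The set $\mathcal U_{ad}$ consists of the predictable $\RR^m$-valued processes with $\EE\int_0^T|u|^2dt<\infty$.

\medskip
\noindent{\bf Problem (MF-SLQ).} Minimize $J$ over $\mathcal U_{ad}$.
\medskip

There is a unique optimal pair $(X^*,u^*)$, and it is square integrable. We ask whether $X^*$ has any higher moment. Bounded controls and bounded feedback gains produce states with moments of all orders. The question is therefore whether optimization itself can create heavy tails. The answer decides whether the realized cost has a variance, and whether the usual rates in the mean-field limit \cite{CD,FG} are available.

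For deterministic coefficients the optimal gain is bounded; see Yong \cite{Y13} and, with jumps, Tang and Meng \cite{TM}. For random coefficients the gain contains the martingale integrands of a stochastic Riccati equation, which may be unbounded. This equation goes back to Bismut \cite{Bi} and was solved by Tang \cite{Ta}. Its version with jumps was treated by Meng \cite{Me}, by Zhang, Dong and Meng \cite{ZDM}, and, for indefinite weights and finite $\nu$, by Ding, Wen, Xiong and Zhang \cite{DWXZ}. Xiong and Xu \cite{XX} handled mean-field terms with random coefficients by extended Lagrange multipliers, and Wei and Yong \cite{WY} have developed an operator Riccati theory for Brownian noise. Our starting point is the work of Tang and Xiong \cite{TX}, who carried the multiplier method over to \eqref{state}--\eqref{cost}. All these are $L^2$ theories. In \cite{TX} the unbounded integrands already cause a loss of integrability in the linear backward equation that decouples the optimality system.

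The optimality system is a fully coupled forward-backward stochastic differential equation (FBSDE). Yong \cite{Y20} asked whether an $L^2$-solution of an FBSDE is an $L^p$-solution for some $p>2$. Positive answers for Brownian noise, under additional conditions, are given in \cite{MY,HL}. With jumps, the closest work is that of Li and Wei \cite{LW}. Their $L^p$ estimates require either that the forward noise coefficients be bounded in the martingale integrands $(Z,K)$, or that the horizon and the Lipschitz constants in $(Z,K)$ be small. A linear-quadratic problem with controlled noise satisfies neither condition in general.

We prove the following results. The first, second and fourth assume (A1)--(A3). Throughout the paper,
\[
p>2,\qquad q=\frac p{p-1}\in(1,2).
\]
\begin{enumerate}
\item If $D=D_1=0$, then $X^*$ has a finite $p$-th moment for all data if and only if $r^q\nu(\rho>r)\to0$ as $r\downarrow0$ (Theorem~\ref{T1}). For $\iota\le1$ all moments are finite. For $\iota>1$ the threshold is $\iota/(\iota-1)$.
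\item Fix a system whose controlled jump part is nondegenerate and whose optimal terminal state is not zero. If $D=D_1=0$ and $\iota>1$, all moments above this threshold are infinite for a Baire-generic $G$. If instead $|D|$ is bounded away from zero, all moments above two are generically infinite, even for a single Poisson process (Theorem~\ref{T2}). Hence, with jumps, Yong's question has a negative answer for linear monotone systems with bounded coefficients.
\item For the monotone nonlinear FBSDEs \eqref{FB} with no $Z$ in the forward equation, $L^p$ data always give $L^p$-solutions if and only if $\int\rho^qd\nu<\infty$ (Theorem~\ref{T3}). No smallness is needed.
\item The moment exponent of $X^*(T)$ limits the rate at which the optimal $\ell$-agent system converges in the quadratic Wasserstein distance. In the generic jump-diffusion case above there is no polynomial rate (Theorem~\ref{T4}).
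\end{enumerate}
We do not treat indefinite weights, or the case where the control enters the Brownian term and not the jump term.

The mechanism can be seen heuristically in the scalar problem
\begin{equation}\label{scalar}
dX=u\Big(D\,dW+\int_{U_0}\beta\,\tN(dt,dz)\Big),\quad X(0)=1,\qquad
J(u)=\EE\Big[GX(T)^2+\int_0^Tu^2dt\Big].
\end{equation}
The jumps of $X$ are $\beta u$, so a $p$-th moment requires $u$ to be $p$-integrable \emph{in time}. The gain is comparable to $D\Lambda+\int\beta\Gamma d\nu$, where $\Lambda$ and $\Gamma$ are the integrands of the Riccati solution. In general $\Lambda$ is only square integrable in time, while $\Gamma$ is also bounded. Let $\beta=\rho$. Then $\Gamma$ can be of order one on $\{\rho>r\}$ for a time $1/\nu(\rho>r)$, and this contributes at least a multiple of $(r^q\nu(\rho>r))^{p-1}$ to the time integral of the $p$-th power of the gain. That projections onto integrals of a discontinuous martingale behave badly outside $L^2$ is an old observation; see \cite{AS}. Our proof of the upper bounds uses no Riccati equation. It treats large jumps by monotonicity and small jumps by interpolation.

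Section~\ref{sec2} collects some inequalities and Section~\ref{sec3} states the results. Section~\ref{sec4} proves a pointwise inequality at the jumps, from which Section~\ref{sec5} derives the moment estimates. Sharpness is proved in Section~\ref{sec6}, and the many-agent problem is treated in Section~\ref{sec7}. The letter $c$ stands for a finite positive constant that may change between occurrences.

\section{Preliminaries}\label{sec2}

We write $\EE_t=\EE[\,\cdot\,|\cF_t]$. The norm of $L^s(\Omega)$ is $\|\cdot\|_s$ and the norm of $L^s(\nu)$ is $|\cdot|_s$. For a matrix, $|\cdot|$ is the Frobenius norm. Every square integrable martingale is a constant plus integrals with respect to $W$ and $\tN$ \cite{TL}.

\begin{lemma}\label{kunita}
Let $M=\int\sigma\,dW+\iint\eta\,\tN$, where $\sigma,\eta$ are predictable and $\int_0^T(|\sigma|^2+|\eta|_2^2)dt<\infty$ a.s. Then $\EE\sup_{t\le T}|M(t)|^p$ is bounded above and below by constant multiples of
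\[
\EE\Big(\int_0^T(|\sigma|^2+|\eta|_2^2)\,dt\Big)^{p/2}+\EE\int_0^T|\eta|_p^p\,dt .
\]
\end{lemma}

The upper bound is Kunita's inequality \cite{Ku}. The lower bound follows from the Burkholder--Davis--Gundy inequality, since $\sum|\Delta M|^p\le[M]_T^{p/2}$ and $\EE\langle M\rangle_T^{p/2}\le c\,\EE[M]_T^{p/2}$.

\begin{lemma}\label{garsia}
Let $a\ge0$ be progressively measurable with $\EE\int_0^Ta\,dt<\infty$. Let $S\ge0$ be adapted and c\`adl\`ag, with $\EE_t\int_t^Ta\,ds\le S(t)^2$ a.s.\ for each $t$. Then, for $t_0\in[0,T]$ and every stopping time $\tau$ with values in $[t_0,T]$,
\[
\Big\|\int_{t_0}^\tau a\,dt\Big\|_{p/2}\le\frac p2\,\Big\|\sup_{t_0\le t\le\tau}S(t)\Big\|_p^2 .
\]
\end{lemma}

Indeed, by right continuity the hypothesis holds at stopping times. The potential of the continuous increasing process $\int_{t_0}^{t\wedge\tau}a\,ds$, $t\ge t_0$, is then dominated by the martingale $\EE_t\sup_{[t_0,\tau]}S^2$. The conclusion is the Garsia--Neveu inequality \cite[Chapter VI]{DM}.

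The condition on the small jumps will be
\begin{equation}\label{tail}
\lim_{r\downarrow0}r^q\,\nu(\rho>r)=0 .
\end{equation}
By dominated convergence it holds if $\rho\in L^q(\nu)$, in particular if $q>\iota$. For the same reason $r^2\nu(\rho>r)$ always tends to zero. If $r^q\nu(\rho>r)$ is bounded, then $\rho\in L^s(\nu)$ for all $s>q$. Hence
\begin{equation}\label{super}
q<\iota\quad\Longrightarrow\quad\limsup_{r\downarrow0}r^q\,\nu(\rho>r)=\infty .
\end{equation}

\begin{lemma}\label{interp}
Assume \eqref{tail}. For each $\ep>0$ there is $c_\ep$ such that, for all $K\in L^2(\nu;\RR^n)$ and all numbers $S\ge0$,
\[
\Big(\int\rho\,(|K|\wedge S)\,d\nu\Big)^p\le\ep\,S^{p-2}|K|_2^2+c_\ep S^p .
\]
\end{lemma}

\begin{proof}
By homogeneity let $S=1$. Given $\ep\in(0,1)$, choose $r_\ep<1$ such that $\nu(\rho>r)\le\ep r^{-q}$ for $r\le r_\ep$. Since $1<q<2$, integration of this bound gives, for $r\le r_\ep$,
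\[
\int_{\rho\le r}\rho^2d\nu\le c\ep r^{2-q},\qquad \int_{\rho>r}\rho\,d\nu\le c\ep r^{1-q}+\nu(\rho>r_\ep).
\]
Therefore
\[
\int\rho(|K|\wedge1)d\nu\le c\sqrt\ep\,r^{1-q/2}|K|_2+c\ep r^{1-q}+c_\ep .
\]
If $|K|_2\ge r_\ep^{-q/2}$, take $r=|K|_2^{-2/q}$. The right side is then at most $c\sqrt\ep\,|K|_2^{2/p}+c_\ep$. Otherwise the left side is at most $|\rho|_2r_\ep^{-q/2}$. It remains to take $p$-th powers and rename $\ep$.
\end{proof}

\section{Main results}\label{sec3}

The standing assumptions for Problem (MF-SLQ) are as follows.
\begin{itemize}
\item[(A1)] The matrix processes $A,A_1,B,B_1,C,C_1,D,D_1$ are predictable and bounded.
\item[(A2)] The matrix functions $\alpha,\alpha_1,\beta,\beta_1$ of $(t,\omega,z)$ are predictable and bounded by a constant multiple of $\rho(z)$.
\item[(A3)] $Q,Q_1,R,R_1$ are predictable and $G$ is $\cF_T$-measurable. All five are bounded, symmetric and nonnegative, and $R\ge\delta I_m$ for some $\delta>0$.
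\end{itemize}
Compared with \cite{TX}, we ask for a deterministic envelope of the jump coefficients and for no regularity in time. If $\nu$ is finite, one may take $\rho=1$.

We recall Theorems 3.1 and 3.2 of \cite{TX}, whose proofs use no regularity in time. There is a unique optimal pair $(X,u)=(X^*,u^*)$, and it satisfies
\begin{equation}\label{opt}
\left\{\begin{aligned}
&dY=-\Big(A^\top Y+C^\top Z+\int\alpha^\top Kd\nu+QX+\lambda\Big)dt+Z\,dW+\int_{U_0}K\,\tN(dt,dz),\\
&Y(T)=GX(T),\qquad Ru+B^\top Y+D^\top Z+\int\beta^\top Kd\nu+\gamma=0 .
\end{aligned}\right.
\end{equation}
Here $\EE[\sup|X|^2+\sup|Y|^2+\int_0^T(|Z|^2+|K|_2^2)dt]<\infty$, and
\begin{equation}\label{elm}
\begin{aligned}
\lambda&=\EE\Big[A_1^\top Y+C_1^\top Z+\int\alpha_1^\top Kd\nu\Big]+\bar Q_1\bar X,\\
\gamma&=\EE\Big[B_1^\top Y+D_1^\top Z+\int\beta_1^\top Kd\nu\Big]+\bar R_1\bar u .
\end{aligned}
\end{equation}
The deterministic functions $\lambda,\gamma\in L^2(0,T)$ are extended Lagrange multipliers, in the sense of \cite{XX,TX}, for the optimal mean paths.

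\begin{theorem}\label{T1}
{\rm(i)} Let (A1)--(A3) and \eqref{tail} hold, and let $D=D_1=0$. Then
\[
\EE\sup_{t\le T}|X^*(t)|^p+\EE\int_0^T|u^*|^pdt+\int_0^T|\gamma|^pdt<\infty .
\]
If $\rho\in L^1(\nu)$, then moreover $|u^*(t)|\le c(1+|X^*(t-)|)$, $dt\otimes d\PP$-a.e.

{\rm(ii)} If \eqref{tail} fails, there is a problem \eqref{scalar} with $D=0$, a deterministic $\beta$ satisfying (A2), and $1\le G\le6$, for which $\EE|X^*(T)|^p=\infty$.
\end{theorem}

For instance, let $\nu(dz)=|z|^{-1-\iota}dz$ on $\{0<|z|\le1\}$, with $1<\iota<2$ and $\rho(z)=|z|$. Among problems with $D=D_1=0$, the $p$-th moment is always finite exactly when $p<\iota/(\iota-1)$. The realized optimal cost always has a finite variance exactly when $\iota<4/3$.

The next theorem shows that heavy tails are typical for each fixed nondegenerate system. Let $\cG$ be the cone of all terminal weights allowed by (A3). It is a complete metric space for the $L^\infty$ distance. We shall assume that every direction of the control affects the jumps:
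\begin{itemize}
\item[(A4)] There is $c_0>0$ such that, for a.e.\ $t$, we have $\int\beta(t)^\top\beta(t)\,d\nu\ge c_0I_m$ a.s., and $\EE|\beta(t)w+\beta_1(t)\bar w|_2^2\ge c_0|\bar w|^2$ for all $w\in L^2(\cF_t;\RR^m)$.
\end{itemize}
The second inequality follows from the first if $\beta_1=0$. It also holds if $\beta,\beta_1$ are deterministic and $\int(\beta+\beta_1)^\top(\beta+\beta_1)d\nu\ge c_0I_m$.

\begin{theorem}\label{T2}
Fix all the data except $G$, subject to (A1)--(A4). Suppose that $X^*(T)$ is not a.s.\ zero, a property that does not depend on $G\in\cG$.

{\rm(i)} Let $D=D_1=0$, $\iota>1$, and $|\beta|\ge c_0\rho$ for some $c_0>0$. Then, for all $G$ in a dense $G_\delta$ subset of $\cG$,
\[
\sup\{s:\EE|X^*(T)|^s<\infty\}=\frac{\iota}{\iota-1}.
\]

{\rm(ii)} Let $|D|\ge c_0$ for some $c_0>0$. Then, for all $G$ in a dense $G_\delta$ subset of $\cG$, we have $\EE|X^*(T)|^p=\infty$ for every $p>2$.
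\end{theorem}

\begin{remark}
Part (ii) applies to \eqref{scalar} with $D=\ep$ and $\beta=\ep\rho$, for every $\ep>0$ and $T>0$. So, for random coefficients, a short horizon and small Lipschitz constants do not give an $L^p$ estimate once the forward jump coefficient depends on $Z$. This has to be kept in mind when small-time estimates of the kind in \cite{LW} are applied.
\end{remark}

A very simple weight is enough to produce a heavy tail.

\begin{example}\label{digital}
In \eqref{scalar} let $\nu(U_0)=1$, $\rho=D=\beta=1$ and $G=1+\mathbf 1_{\{W(T)>0\}}$. Then $\EE|X^*(T)|^p=\infty$ for $p\ge3.04$. In particular the realized optimal cost has infinite variance.
\end{example}

We turn to nonlinear and non-homogeneous systems. Consider
\begin{equation}\label{FB}
\left\{\begin{aligned}
dX&=b(t,X,v)\,dt+\sigma(t,X,v)\,dW+\int_{U_0}\eta(t,X(t-),v,z)\,\tN(dt,dz),\\
dY&=-f(t,X,Y,Z,K)\,dt+Z\,dW+\int_{U_0}K\,\tN(dt,dz),\\
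v&=B^\top Y(t-)+D^\top Z+\int\beta^\top Kd\nu,\qquad X(0)=x,\quad Y(T)=g(X(T)),
\end{aligned}\right.
\end{equation}
where $X,Y$ take values in $\RR^n$ and $v$ in $\RR^m$. The function $g$ is $\cF_T$-measurable and the other coefficients are predictable. We impose conditions of domination-monotonicity type; compare \cite{Wu,Yu}.
\begin{itemize}
\item[(H1)] $|B|,|D|\le L$ and $|\beta|\le L\rho$. The maps $b,\sigma,f,g$ are $L$-Lipschitz in the unknowns, with $K$ measured in $L^2(\nu)$. The map $\eta$ is $L\rho(z)$-Lipschitz in $(X,v)$.
\item[(H2)] There is $\delta>0$ such that the increments between any two arguments $(X,Y,Z,K)$ in $(\RR^n)^3\times L^2(\nu;\RR^n)$ satisfy $\ip{\Delta g}{\Delta X}\ge0$ and
\[
\ip{\Delta b}{\Delta Y}+\ip{\Delta\sigma}{\Delta Z}+\int\ip{\Delta\eta}{\Delta K}d\nu-\ip{\Delta f}{\Delta X}\le-\delta|\Delta v|^2 .
\]
\end{itemize}
A superscript $0$ denotes the value of a coefficient at the origin. Put
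\begin{align*}
\xi^2&=|g^0|^2+\int_0^T\big(|b^0|^2+|\sigma^0|^2+|\eta^0|_2^2+|f^0|^2\big)dt,\qquad
\mathcal D_p=|x|^p+\EE\xi^p+\EE\int_0^T|\eta^0|_p^p\,dt,\\
\mathcal S_p&=\EE\Big[\sup_{t\le T}|X|^p+\sup_{t\le T}|Y|^p+\Big(\int_0^T(|Z|^2+|K|_2^2)\,dt\Big)^{p/2}+\int_0^T|K|_p^p\,dt\Big].
\end{align*}
An $L^2$-solution is a solution with $\mathcal S_2<\infty$.

\begin{theorem}\label{T3}
{\rm(i)} Let (H1)--(H2) hold with $D=0$, and let $\rho\in L^q(\nu)$. Then every $L^2$-solution of \eqref{FB} satisfies
\[
\mathcal S_p+\EE\int_0^T|v|^pdt\le c\,\mathcal D_p,
\]
where $c$ depends only on $p,T,L,\delta,\nu,\rho$ and the dimensions.

{\rm(ii)} If $\rho\notin L^q(\nu)$, there is a scalar linear system satisfying (H1)--(H2), with $D=0$ and $\mathcal D_p<\infty$, whose $L^2$-solution has $\EE|X(T)|^p=\infty$.
\end{theorem}

The criteria in Theorems~\ref{T1} and \ref{T3} are different. They are separated by the case $\nu(\rho>r)\sim r^{-q}/\log(1/r)$.

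Finally, take $\ell$ independent copies of the noises and of the coefficients, one for each agent. In \eqref{state} and \eqref{cost}, replace $\bar X$ and $\bar u$ by the averages over the agents. The agents minimize their average cost over square integrable controls that are predictable for the joint filtration. This problem is strongly convex and has a unique solution. Let $\mu_\ell$ be the empirical measure of its terminal states, $\mu$ the law of $X^*(T)$, and $\mathcal W_2$ the quadratic Wasserstein distance.

\begin{theorem}\label{T4}
Let (A1)--(A3) hold and put $p^*=\sup\{s:\EE|X^*(T)|^s<\infty\}$. The estimate
\[
\EE\,\mathcal W_2^2(\mu_\ell,\mu)=O(\ell^{-s})
\]
is true for $0<s<\min\{1/2,\,2/n,\,1-2/p^*\}$ and false for $1-2/p^*<s<1$.

Consequently, for the generic weights of Theorem~\ref{T2}(i), with $n\le4$ and $\iota\ge4/3$, the critical value of $s$ is $2/\iota-1$. For the generic weights of Theorem~\ref{T2}(ii), the estimate holds for no $s>0$.
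\end{theorem}

\section{A pointwise inequality at the jumps}\label{sec4}

In this section (H1)--(H2) hold, $D$ is arbitrary, and $(X,Y,Z,K)$ is an $L^2$-solution of \eqref{FB}. Let $\zeta\ge0$ be a square integrable martingale such that
\begin{equation}\label{zeta}
\EE_t\xi^2\le\zeta(t)^2,\qquad t\in[0,T].
\end{equation}
Let $k(t,z)$ be its integrand with respect to $\tN$, and put $S=|X|+\zeta$.

\begin{remark}\label{freeze}
The optimality system \eqref{state}, \eqref{opt} is of this form. Regard $\bar X,\bar u,\lambda,\gamma$ as given functions and substitute $u=-R^{-1}(v+\gamma)$. The left side of the main inequality in (H2) becomes $-\ip{R^{-1}\Delta v}{\Delta v}-\ip{Q\Delta X}{\Delta X}$, so (H1)--(H2) hold. The frozen functions are deterministic and belong to $L^2(0,T)$. Hence $\xi$ is bounded, and we take for $\zeta$ a constant, so that $k=0$. Since $J(u^*)\le J(0)$, this constant and $\mathcal S_2$ can be bounded uniformly when $G$ ranges over a bounded subset of $\cG$.
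\end{remark}

The first lemma is the conditional form of the usual monotonicity estimate; compare \cite[Proposition 3.1]{LW}.

\begin{lemma}\label{energy}
For each $t$,
\begin{equation}\label{en1}
\EE_t\Big[\sup_{s\ge t}|X(s)|^2+\int_t^T\big(|v|^2+|Z|^2+|K|_2^2\big)ds\Big]\le cS(t)^2 .
\end{equation}
Moreover, almost surely for all $t$,
\begin{equation}\label{en2}
|Y(t)|\le cS(t),\qquad \ip{Y(t)}{X(t)}\ge-c\,\zeta(t)S(t).
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
V^2=\EE_t\int_t^T|v|^2ds,\qquad
\cE^2=\EE_t\Big[\sup_{s\ge t}|X|^2+\sup_{s\ge t}|Y|^2+\int_t^T(|Z|^2+|K|_2^2)\,ds\Big].
\]
The standard $L^2$ estimates, first for the forward equation with input $v$ and then for the backward equation, give $\cE\le c(S(t)+V)$. Apply It\^o's formula to $\ip YX$ on $[t,T]$, and use (H2) with the origin as second argument. This yields
\[
\delta V^2\le\ip{Y(t)}{X(t)}+c\,\zeta(t)\cE\le cS(t)\cE .
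\]
Thus $V+\cE\le cS(t)$. This proves \eqref{en1} and the first inequality in \eqref{en2} for fixed $t$. The second follows from the last display because $V^2\ge0$. Right continuity gives \eqref{en2} for all $t$ simultaneously.
\end{proof}

Write $X_-,Y_-,S_-$ for left limits and $\eta(z)=\eta(t,X_-,v,z)$. For a predictable function $\phi(t,z)\ge|k(t,z)|$, put
\[
I=\int\rho\,(|K|\wedge S_-)\,d\nu,\qquad \Phi=\int\rho\,\phi\,d\nu+|\phi|_p .
\]

\begin{lemma}\label{jump}
Suppose that $\eta=\eta'+\eta''$, where $|\eta'|\le c_1(\rho S_-+\phi)$ and $|\eta''|\le\rho\,U$ for a constant $c_1$ and a process $U\ge0$. Then, almost everywhere,
\begin{equation}\label{j1}
|K|\le c\,\big(|K|\wedge S_-+\phi+\rho\,U\big),
\end{equation}
and for every $\ep>0$,
\begin{equation}\label{j2}
-\int\ip{\eta''}{K}\,d\nu\le\ep U^2+c_\ep(S_-+I+\Phi)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Set $X^+=X_-+\eta(z)$, $Y^+=Y_-+K(z)$ and $\zeta^+=\zeta_-+k(z)$. At a point $(t,z)$ of $N$ these are the values of $X,Y,\zeta$ at time $t$. The set of $(t,\omega,z)$ where $(X^+,Y^+,\zeta^+)$ violates \eqref{en2} is therefore a predictable set containing no point of $N$. By the compensation formula it is $dt\otimes d\PP\otimes d\nu$-null.

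Now $|\zeta^+|\le S_-+\phi$ and $|X^+|\le c(S_-+\phi+\rho U)$. Also $|Y_-|\le cS_-$. Hence, almost everywhere,
\[
|Y^+|+|K|\le c(S_-+\phi+\rho U),\qquad \ip{Y^+}{X^+}\ge-c(S_-+\phi)(S_-+\phi+U).
\]
The first bound gives \eqref{j1}, on distinguishing the cases $|K|\le S_-$ and $|K|>S_-$. From the identity
\[
\ip{\eta''}{K}=\ip{Y^+}{X^+}-\ip{Y^+}{X_-}-\ip{Y_-}{\eta}-\ip{\eta'}{K}
\]
we also get
\[
-\ip{\eta''}{K}\le c(S_-+\phi)(S_-+\phi+U).
\]
This bound is only linear in $U$. We integrate it over the set $\{\rho>r\}$, which has finite measure. On $\{\rho\le r\}$ we use $|\eta''|\le\rho U$ and \eqref{j1} instead. The result is
\[
-\int\ip{\eta''}{K}d\nu\le c_r(S_-+\Phi)(S_-+\Phi+U)+cU(I+\Phi)+cU^2\int_{\rho\le r}\rho^2d\nu,
\]
where $c$ does not depend on $r$. Choose $r$ small and apply Young's inequality.
\end{proof}

\section{Moment estimates}\label{sec5}

We keep the setting of Section~\ref{sec4}.

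\begin{lemma}\label{core}
Let $D=0$ and $\phi=|\eta^0|+|k|$. Then
\begin{equation}\label{vb}
|v|\le c\,(S_-+I+\Phi),\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
If also \eqref{tail} holds and $\mathcal D:=|x|^p+\EE\zeta(T)^p+\EE\int_0^T\Phi^pdt$ is finite, then
\[
\mathcal S_p+\EE\int_0^T|v|^pdt\le c\,\mathcal D .
\]
\end{lemma}

\begin{proof}
Put $w=\int\beta^\top Kd\nu$, so that $v=B^\top Y_-+w$. Let $\eta'=\eta(t,X_-,B^\top Y_-,z)$ and $\eta''=\eta-\eta'$. By (H1) and \eqref{en2}, Lemma~\ref{jump} applies with $U=L|w|$. Condition (H2) for the arguments $(X_-,Y_-,Z,K)$ and $(X_-,Y_-,Z,0)$ reads
\[
\delta|w|^2\le-\int\ip{\eta''}{K}\,d\nu .
\]
Together with \eqref{j2}, this proves \eqref{vb}. Lemma~\ref{interp} then gives, for every $\ep>0$,
\begin{equation}\label{vp}
|v|^p\le\ep S_-^{p-2}|K|_2^2+c_\ep S_-^p+c\,\Phi^p .
\end{equation}

Let $\tau_M=\inf\{t:S(t)>M\}\wedge T$ and $y(t)=\EE\sup_{s\le t\wedge\tau_M}S(s)^p$. Note that $\xi\le\zeta(T)$ and $|\eta^0|_p\le\Phi$. Apply Lemma~\ref{kunita} to the forward equation and Doob's inequality to $\zeta$. With \eqref{vp} we obtain
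\begin{align*}
y(t)&\le c\,\mathcal D+c\,\EE\int_0^{t\wedge\tau_M}\big(S_-^p+|v|^p\big)ds\\
&\le c\,\mathcal D+c_\ep\EE\int_0^{t\wedge\tau_M}S_-^p\,ds+c\ep\,\EE\int_0^{t\wedge\tau_M}S_-^{p-2}|K|_2^2\,ds .
\end{align*}
The right side is finite, because $S_-\le M$ on $(0,\tau_M]$. By H\"older's inequality, \eqref{en1} and Lemma~\ref{garsia},
\begin{equation}\label{abs}
\EE\int_0^{t\wedge\tau_M}S_-^{p-2}|K|_2^2\,ds\le y(t)^{1-2/p}\Big\|\int_0^{t\wedge\tau_M}|K|_2^2\,ds\Big\|_{p/2}\le c\,y(t).
\end{equation}
For small $\ep$ this term is absorbed. Gronwall's inequality and the limit $M\to\infty$ give $\EE\sup_{t\le T}S^p\le c\,\mathcal D$.

The bound for $v$ now follows from \eqref{vp} and \eqref{abs}. The bound for $Y$ follows from \eqref{en2}, and that for $\int_0^T(|Z|^2+|K|_2^2)dt$ from Lemma~\ref{garsia}. Consequently $\int_0^T|f|dt$, and hence the martingale part of $Y$, have $p$-th moments at most $c\,\mathcal D$. Lemma~\ref{kunita} gives the bound for $\EE\int_0^T|K|_p^pdt$.
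\end{proof}

\begin{proof}[The proof of Theorem~\ref{T1}(i)]
We use Remark~\ref{freeze} and omit the stars. The frozen jump coefficient is $\eta^0=\alpha_1\bar X+\beta_1\bar u-\beta R^{-1}\gamma$. To apply Lemma~\ref{core}, we must first show that $\bar u$ and $\gamma$ belong to $L^p(0,T)$.

Apply Lemma~\ref{jump} with
\[
\phi=0,\qquad \eta'=\alpha X_-+\alpha_1\bar X,\qquad \eta''=\beta u+\beta_1\bar u,\qquad U=c(|u|+|\bar u|).
\]
Multiply the stationarity condition in \eqref{opt} by $u$, take expectations and use \eqref{elm}. For a.e.\ $t$,
\[
\EE\ip{Ru}{u}+\ip{\bar R_1\bar u}{\bar u}=-\EE\ip{Y}{Bu+B_1\bar u}-\EE\int\ip{\eta''}{K}\,d\nu .
\]
By (A3), \eqref{en2} and \eqref{j2}, this implies $\EE|u|^2\le c\,\EE(S_-^2+I^2)$. By \eqref{j1} we have $\int\rho|K|d\nu\le c(I+U)$. Hence \eqref{elm} gives
\begin{equation}\label{mean}
|\bar u|^2+|\gamma|^2\le c\,\EE(S_-^2+I^2).
\end{equation}
Lemma~\ref{interp} and H\"older's inequality show that
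\[
\EE I^2\le(\EE S_-^2)^{1-2/p}\big(\EE|K|_2^2\big)^{2/p}+c\,\EE S_-^2 .
\]
Since $\EE S_-^2$ is bounded in $t$, we conclude that
\[
|\bar u|^p+|\gamma|^p\le c\big(1+\EE|K|_2^2\big).
\]
The right side is integrable on $[0,T]$. Only second moments have been used so far.

Now take $\phi=|\eta^0|$. Then $\Phi\le c(1+|\bar u|+|\gamma|)\in L^p(0,T)$. Lemma~\ref{core} and the formula $u=-R^{-1}(v+\gamma)$ give the moment bounds. If $\rho\in L^1(\nu)$, then $I\le|\rho|_1S_-$. In this case $\bar u$ and $\gamma$ are bounded by \eqref{mean}, and \eqref{vb} gives the last assertion.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{T3}]
(i) We may assume $\mathcal D_p<\infty$. Put $\xi'=\sup_t(\EE_t\xi^2)^{1/2}$ and $\zeta(t)=\EE_t\xi'$. Then \eqref{zeta} holds. Doob's inequality with exponent $p/2$ and Lemma~\ref{kunita} give
\[
\EE\zeta(T)^p+\EE\int_0^T|k|_p^p\,dt\le c\,\EE\xi^p .
\]
For $\phi=|\eta^0|+|k|$, H\"older's inequality gives $\Phi\le(1+|\rho|_q)|\phi|_p$. Thus $\mathcal D\le c\,\mathcal D_p$. Since \eqref{tail} holds, Lemma~\ref{core} applies.

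(ii) By normalizing $\rho^{q-1}\mathbf 1_{\{\rho>r\}}$ for small $r$, we find $k_j\in L^2(\nu)$ with $|k_j|_p=1$ and $\int\rho k_jd\nu\ge2^j$. Choose disjoint intervals in $[0,T]$ whose lengths $h_j$ satisfy $h_j^{1-2/p}|k_j|_2^2\le1$. Let $K=2^{-j}h_j^{-1/p}k_j$ on the $j$-th interval, and $K=0$ elsewhere. Then
\[
\int_0^T\big(|K|_2^2+|K|_p^p\big)dt<\infty,\qquad \int_0^T\Big|\int\rho K\,d\nu\Big|^pdt=\infty .
\]
Take $B=D=b=\sigma=f=0$, $\beta=\rho$ and $\eta=-\rho v$. Let $g$ be the random variable $\int_0^T\!\int K\tN(dt,dz)$, independent of the argument $X$. Then (H1)--(H2) hold, and $\mathcal D_p<\infty$ by Lemma~\ref{kunita}. The unique $L^2$-solution has the above $K$ as its last component, so $v=\int\rho Kd\nu$. By Lemma~\ref{kunita} and Doob's inequality, $\EE|X(T)|^p=\infty$.
\end{proof}

\section{Sharpness of the thresholds}\label{sec6}

\subsection{Two explicit constructions}

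We use the classical completion of squares for \eqref{scalar}.

\begin{lemma}\label{verify}
In \eqref{scalar}, let $D$ and $\beta$ satisfy (A1)--(A2). Let $\Lambda,\Gamma$ be predictable with $\int_0^T(\Lambda^2+|\Gamma|_2^2)dt<\infty$ a.s. Let $P\ge0$ be a bounded process with $P_-+\Gamma\ge0$, $P(T)=G$ and
\begin{equation}\label{ric}
dP=\frac{H^2}{\Theta}\,dt+\Lambda\,dW+\int_{U_0}\Gamma\,\tN(dt,dz),
\end{equation}
where $H=D\Lambda+\int\beta\Gamma d\nu$ and $\Theta=1+D^2P_-+\int\beta^2(P_-+\Gamma)d\nu$. Then $u^*=\theta X^*_-$ with $\theta=-H/\Theta$.
\end{lemma}

\begin{proof}
By It\^o's formula, the process
\[
PX^2+\int_0^\cdot u^2dt-\int_0^\cdot\Theta\,(u-\theta X_-)^2dt
\]
is a local martingale whenever $\int_0^Tu^2dt<\infty$ a.s. For admissible $u$, localization and dominated convergence give $J(u)\ge P(0)$. Since $\int_0^T\theta^2dt<\infty$ a.s., the feedback $u=\theta X_-$ defines $X$ as a stochastic exponential. For this pair $PX^2+\int_0^\cdot u^2dt$ is a nonnegative local martingale. Hence $u$ is admissible and $J(u)\le P(0)$.
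\end{proof}

\begin{proof}[The proof of Theorem~\ref{T1}(ii)]
We build a sequence of short time intervals. In each of them the small jumps make the gain large, and one large jump then multiplies the state.

Fix $r_0$ such that $F_0=\{\rho>r_0\}$ has measure $m_0>0$. Put $m(r)=\nu(r<\rho\le r_0)$. As \eqref{tail} fails, there is $a>0$ such that $r^qm(r)\ge a$ for arbitrarily small $r$. Along these values, $m(r)\to\infty$, $rm(r)\to\infty$ and $r^2m(r)\to0$. Let $c_1=5+6m_0$, and choose $M$ with
\begin{equation}\label{M}
e^{-1-m_0T}m_0\,a^{p-1}\Big(\frac M{4c_1}\Big)^p\ge2 .
\end{equation}
For a sequence $r_j$, $j\ge1$, of such values, write
\[
F_j=\{r_j<\rho\le r_0\},\qquad m_j=\nu(F_j),\qquad h_j=1/m_j,\qquad H_j=Mr_jm_j .
\]
We let $r_j$ decrease so fast that
\[
\sum_jh_j\le T,\qquad \sum_jM^2r_j^2m_j\le\frac12,\qquad H_j\ge2c_1 .
\]
Put $t_0=0$ and $t_j=h_1+\dots+h_j$. Define $\beta=\mathbf 1_{F_0}+Mr_j\mathbf 1_{F_j}$ on $(t_{j-1},t_j]$, and $\beta=0$ outside these intervals. Then $|\beta|\le\max\{1/r_0,M\}\rho$.

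Solve \eqref{ric} forward from $P(0)=3$, with $\Lambda=0$ and with $\Gamma=\mathbf 1_{F_j}$ on $(t_{j-1},t_j]$. Between jumps this is an ordinary differential equation. Stop at the first time $\tau$ when $P\notin(1,5)$, and set $\Gamma=0$ afterwards. The numbers of points of $N$ in $(t_{j-1},t_j]\times F_j$ are independent Poisson variables with mean one, and six points in one interval force an exit. So, almost surely, $\tau\le t_j$ for some $j$. All jumps of $P$ equal $+1$, and hence $1\le P\le6$. Put $G=P(\tau)$. Lemma~\ref{verify} applies. On the $j$-th interval and up to $\tau$ we have $H=H_j$ and $1\le\Theta\le c_1$, so
\[
-H_j\le\theta\le-H_j/c_1 .
\]

Let $E_i$ be the event that, for each $j\le i$, the measure $N$ has exactly one point in $(t_{j-1},t_j]\times F_j$ and exactly one in $(t_{j-1},t_j]\times F_0$. Then
\[
\PP(E_i)=\prod_{j\le i}e^{-1}\,m_0h_j\,e^{-m_0h_j}.
\]
On $E_i$, the jump of $P$ in the $j$-th interval cancels its compensator $m_jh_j=1$. The remaining drift contributes at most $h_jH_j^2=M^2r_j^2m_j$. Thus $2\le P\le9/2$ on $[0,t_i]$, and $\tau>t_i$.

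Consider $X^*$ on $E_i$. Between jumps, $|X^*|$ does not decrease, since $\theta\le0\le\beta$. The point in $F_j$ multiplies it by $1+\theta Mr_j\ge1/2$. The point in $F_0$ multiplies it by $|1+\theta|\ge H_j/(2c_1)$. Moreover,
\[
h_jH_j^p=M^p(r_j^qm_j)^{p-1}\ge M^pa^{p-1}.
\]
Since $X^*$ is a martingale, \eqref{M} gives
\[
\EE|X^*(T)|^p\ge\EE|X^*(t_i)|^p\ge\prod_{j\le i}e^{-1-m_0T}m_0h_j\Big(\frac{H_j}{4c_1}\Big)^p\ge2^i
\]
for every $i$.
\end{proof}

\begin{proof}[The proof of the assertion in Example~\ref{digital}]
We use the familiar blow-up of the hedge of a digital payoff; see \cite{GT}. Let $a=\frac12\log\frac53$, and define $P$ by $\log(1+2P(t))=\EE_t\log(1+2G)$. Then $d\log(1+2P)=-2\theta\,dW$, where
\[
\theta(t)=-\frac a{\sqrt{2\pi(T-t)}}\exp\Big(-\frac{W(t)^2}{2(T-t)}\Big).
\]
Hence $dP=(1+2P)(\theta^2dt-\theta\,dW)$. This is \eqref{ric} with $\Gamma=0$, $\Theta=1+2P$ and $H=-\theta\Theta$. By Lemma~\ref{verify}, $u^*=\theta X^*_-$.

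The event that $N$ has no point in $[0,T]\times U_0$ has probability $e^{-T}$ and is independent of $W$. We have $|\int_0^t\theta dW|\le a$ and $\theta\le0$. So on this event
\[
X^*(t)=\exp\Big(\int_0^t\theta\,dW-\frac12\int_0^t\theta^2ds-\int_0^t\theta\,ds\Big)\ge e^{-a}\Big(\frac{T-t}T\Big)^{a^2/(4\pi)}.
\]
For $t\ge T/2$, restriction to $\{|W(t)|\le\sqrt{T-t}\}$ gives $\EE|\theta(t)|^p\ge c^{-1}(T-t)^{(1-p)/2}$. Therefore $\EE\int_0^T|u^*|^pdt=\infty$ as soon as $p(1-a^2/(2\pi))\ge3$, which holds for $p\ge3.04$. Lemma~\ref{kunita} and Doob's inequality complete the proof.
\end{proof}

\subsection{Generic terminal weights}

Now all data except $G$ are fixed, and (A1)--(A4) hold. Denote the optimal pair by $(X^G,u^G)$, and put
\[
\cG_{p,M}=\{G\in\cG:\ \|G\|_\infty\le M,\ \EE|X^G(T)|^p\le M\}.
\]

\begin{lemma}\label{stab}
For $G,G'\in\cG$ we have $\EE\sup_t|X^G-X^{G'}|^2\le c\,\EE|(G-G')X^{G'}(T)|^2$, with $c$ independent of $G$ and $G'$.
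\end{lemma}

\begin{proof}
Let $\cB_G$ be the symmetric bilinear form on pairs $(X,u)$ associated with \eqref{cost}. The difference $(\hat X,\hat u)=(X^G-X^{G'},u^G-u^{G'})$ solves \eqref{state} with $x=0$. Test the first-order conditions of both problems against it and subtract. This gives
\[
\delta\,\EE\int_0^T|\hat u|^2dt\le\cB_G\big((\hat X,\hat u),(\hat X,\hat u)\big)=-\EE\ip{(G-G')X^{G'}(T)}{\hat X(T)} .
\]
The lemma follows because $\EE\sup|\hat X|^2\le c\,\EE\int_0^T|\hat u|^2dt$.
\end{proof}

In particular, if $X^G(T)=0$ for one $G$, then this holds for every $G$. Also, by Fatou's lemma, each $\cG_{p,M}$ is closed.

\begin{lemma}\label{ubound}
There are $h_0\in(0,T]$ and $c$ such that $\EE\int_{T-h_0}^T|u^G|^pdt\le c$ for all $G\in\cG_{p,M}$.
\end{lemma}

\begin{proof}
We omit the superscript $G$. All constants are uniform on $\cG_{p,M}$, by Remark~\ref{freeze}. By \eqref{en1}, the drift $b$ of $X$ satisfies $\EE_t\int_t^T|b|^2ds\le cS(t)^2$. Hence
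\[
|X(t)|\le\EE_t|X(T)|+c\sqrt{T-t}\,S(t).
\]
For small $h_0$ we get $S(t)\le2\EE_t|X(T)|+2\zeta$ on $[T-h_0,T]$. So the supremum of $S$ on this interval is bounded in $L^p$. By Lemma~\ref{garsia}, the same is true of $\int_{T-h_0}^T|b|dt$, and therefore of the martingale part of $X$ on this interval. Put $\eta''=\beta u+\beta_1\bar u$. Lemma~\ref{kunita} and (A2) give
\[
\EE\int_{T-h_0}^T|\eta''|_p^p\,dt\le c .
\]

Splitting $U_0$ into $\{\rho\le r\}$ and $\{\rho>r\}$, we see that for every $\ep>0$,
\[
|\eta''|_2\le\ep(|u|+|\bar u|)+c_\ep|\eta''|_p .
\]
By (A4), $|u|\le c(|\eta''|_2+|\bar u|)$ and $|\bar u|^2\le c\,\EE|\eta''|_2^2$. Thus $\EE|u|^2\le c\,\EE|\eta''|_2^2$. Taking $\ep$ small, we first obtain $|\bar u|^2\le\EE|u|^2\le c\,\EE|\eta''|_p^2$, and then $|u|\le c(|\eta''|_p+|\bar u|)$. Hence $\EE|u|^p\le c\,\EE|\eta''|_p^p$ for a.e.\ $t$.
\end{proof}

\begin{lemma}\label{test}
Let $0<h\le h_0/2$. Let $\chi$ be a predictable $\RR^m$-valued process on $(T-h,T]$, with $|\chi|\le1$ and $\EE\chi(t)=0$ for all $t$. Put
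\[
\Xi=\int_{T-h}^TD\chi\,dW+\int_{T-h}^T\int_{U_0}\beta\chi\,\tN(dt,dz).
\]
Then $|\EE\ip{GX^G(T-2h)}{\Xi}|\le c\,h^{1/q}$ for all $G\in\cG_{p,M}$, with $c$ independent of $G$, $h$ and $\chi$.
\end{lemma}

\begin{proof}
We have $\|\Xi\|_2\le c\sqrt h$. Let $f$ be the generator of the backward equation in \eqref{opt}. The It\^o isometry and the stationarity condition give
\begin{align*}
\EE\ip{GX(T)}{\Xi}&=\EE\int_{T-h}^T\Big\langle D^\top Z+\int\beta^\top Kd\nu,\chi\Big\rangle dt-\EE\Big\langle\int_{T-h}^Tf\,dt,\Xi\Big\rangle\\
&=-\EE\int_{T-h}^T\ip{Ru+B^\top Y+\gamma}{\chi}\,dt+O(h).
\end{align*}
The term with $\gamma$ vanishes, since $\gamma$ is deterministic and $\chi$ is centered. The rest is $O(h^{1/q})$ by H\"older's inequality and Lemma~\ref{ubound}. By the same lemma,
\[
\|X(T)-X(T-2h)\|_2^2\le c\,\EE\int_{T-2h}^T(|X|^2+|u|^2)\,dt\le c\,h^{1-2/p}.
\]
So replacing $X(T)$ by $X(T-2h)$ costs at most $c\,h^{1/2-1/p}h^{1/2}=c\,h^{1/q}$.
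\end{proof}

\begin{proof}[The proof of Theorem~\ref{T2}]
Fix $p>\iota/(\iota-1)$ in case (i), and $p>2$ in case (ii). We show that each $\cG_{p,M}$ has empty interior in $\cG$. Baire's theorem, applied to rational $p$ and integer $M$, then gives the required dense $G_\delta$ set. In case (i), the lower moments are finite by Theorem~\ref{T1}(i).

\emph{Step 1: the size of the controlled noise.} Put
\[
\psi(h)=\EE\Big(\int_0^h\int_{U_0}\rho^2\,N(dt,dz)\Big)^{1/2}\ \text{ in case (i)},\qquad \psi(h)=\sqrt h\ \text{ in case (ii)}.
\]
In both cases,
\begin{equation}\label{psi}
\limsup_{h\downarrow0}h^{-1/q}\psi(h)=\infty .
\end{equation}
In case (ii) this holds because $q<2$. In case (i), take $h=1/\nu(\rho>r)$. Then $\psi(h)\ge(1-e^{-1})r$, and \eqref{psi} follows from \eqref{super}.

Let $\Xi^1,\dots,\Xi^m$ be the columns of the martingale $\int_{T-h}^\cdot D\,dW+\int_{T-h}^\cdot\int\beta\,\tN$. Their scalar quadratic variations satisfy
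\[
\sum_i[\Xi^i]_T=\int_{T-h}^T|D|^2dt+\int_{T-h}^T\int_{U_0}|\beta|^2N(dt,dz).
\]
The upper and lower bounds assumed for $|\beta|$ in case (i), and for $|D|$ in case (ii), together with (A2), give
\begin{equation}\label{two}
c^{-1}\psi(h)\le\sum_i\EE_{T-h}\big([\Xi^i]_T^{1/2}\big)\le c\,\psi(h).
\end{equation}

\emph{Step 2: a test process.} Suppose that $\cG_{p,M}$ has nonempty interior. Uniformly positive weights are dense in $\cG$. So there are $G_0$ and $\ep>0$ such that $G_0+\ep\Psi\in\cG_{p,M}$ for every symmetric $\cF_T$-measurable $\Psi$ of operator norm at most one. Write $X^0=X^{G_0}$.

Fix $\vartheta\in(0,1/2)$ and $h\le h_0/2$. The constants below do not depend on $\vartheta$ or $h$. Let
\[
E_\pm=\big\{\pm\big(W(T-h)-W(T-2h)\big)>a\sqrt h\big\},
\]
with $a$ chosen so that $\PP(E_\pm)=\vartheta$. These events are disjoint, belong to $\cF_{T-h}$, and are independent of $\cF_{T-2h}$. Put $w=\mathbf 1_{E_+}|X^0(T-2h)|$. By \eqref{two}, some index $i$ satisfies $\EE(w[\Xi^i]_T^{1/2})\ge c^{-1}\psi(h)\EE w$.

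Take a partition of $[T-h,T]$, and let $\Delta_j\Xi^i$ be the increments of $\Xi^i$. By Khintchine's inequality, the average of $|\sum_j\pm\Delta_j\Xi^i|$ over all choices of signs is at least $c^{-1}(\sum_j|\Delta_j\Xi^i|^2)^{1/2}$. As the mesh tends to zero, the sum of squares converges in probability to $[\Xi^i]_T$. By Fatou's lemma there is therefore a deterministic step function $\varsigma$, with values $\pm1$, such that $\Xi_0=\int_{T-h}^T\varsigma\,d\Xi^i$ satisfies
\begin{equation}\label{low}
\EE\big(w|\Xi_0|\big)\ge c^{-1}\psi(h)\,\EE w=c^{-1}\vartheta\,\psi(h)\,\EE|X^0(T-2h)| .
\end{equation}
On the other hand, Davis' inequality and \eqref{two} give
\begin{equation}\label{up}
\EE_{T-h}|\Xi_0|\le c\,\psi(h).
\end{equation}
Let $\chi=\varsigma\,(\mathbf 1_{E_+}-\mathbf 1_{E_-})e_i$, where $e_i$ is the $i$-th basis vector. This process is allowed in Lemma~\ref{test}, and for it $\Xi=(\mathbf 1_{E_+}-\mathbf 1_{E_-})\Xi_0$.

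\emph{Step 3: a perturbation of the weight.} Any unit vector can be mapped to any other by a reflection or by the identity. Hence there is a symmetric $\cF_T$-measurable $\Psi$, of operator norm at most one, such that
\[
\ip{\Psi X^0(T-2h)}{\Xi_0}=|X^0(T-2h)|\,|\Xi_0| .
\]
Put $G=G_0+\ep\mathbf 1_{E_+}\Psi\in\cG_{p,M}$ and $\hat X=X^G-X^0$. Then
\[
\EE\ip{GX^G(T-2h)}{\Xi}-\EE\ip{G_0X^0(T-2h)}{\Xi}=\ep\,\EE\big(w|\Xi_0|\big)+\EE\ip{G\hat X(T-2h)}{\Xi}.
\]
By \eqref{up}, the independence of $E_\pm$ from $\cF_{T-2h}$, and Lemma~\ref{stab}, the last term is at most
\[
c\,\vartheta\,\psi(h)\,\EE|\hat X(T-2h)|\le c\,\ep\,\vartheta\,\psi(h)\,\|X^0(T)\mathbf 1_{E_+}\|_2
\]
in absolute value. Lemma~\ref{test} and \eqref{low} now yield
\[
c\,h^{1/q}\ge\ep\,\vartheta\,\psi(h)\Big(c^{-1}\EE|X^0(T-2h)|-c\sup_{\PP(E)\le\vartheta}\|X^0(T)\mathbf 1_E\|_2\Big).
\]
As $h\downarrow0$, $\EE|X^0(T-2h)|$ tends to $\EE|X^0(T)|>0$. The supremum tends to zero with $\vartheta$. For a small fixed $\vartheta$ we therefore get $\psi(h)=O(h^{1/q})$, which contradicts \eqref{psi}.
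\end{proof}

\section{The many-agent problem}\label{sec7}

\begin{proof}[The proof of Theorem~\ref{T4}]
\emph{Step 1: comparison with independent copies.} This is the usual coupling by convexity, as in \cite{CD}. We check that it needs only second moments.

Write $\av(\cdot)$ for the average over the agents. For a family $w=(w^i)$, put $\|w\|^2=\EE\int_0^T\av(|w|^2)dt$. Let $(X,u,Y,Z,K)$ now denote the family of independent copies of the solution of \eqref{state}, \eqref{opt}. Let $\widetilde X$ be the state of the $\ell$-agent system under the controls $u$. The differences $\av(X)-\bar X$ and $\av(u)-\bar u$ are of order $\ell^{-1/2}$ in $L^2(dt\otimes d\PP)$. By Gronwall's inequality,
\[
\EE\,\av\big(\sup_t|\widetilde X-X|^2\big)\le c/\ell .
\]

Write the optimal $\ell$-agent pair as $(\widetilde X+\hat X,u+\hat u)$. Then $\hat X$ solves the $\ell$-agent state equation with control $\hat u$ and zero initial value, so $\EE\,\av(\sup_t|\hat X|^2)\le c\|\hat u\|^2$. Let $\cB$ be the bilinear form of the average cost. Apply It\^o's formula to $\av(\ip{Y}{\hat X})$ and use \eqref{opt}. We get
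\[
\cB\big((X,u),(\hat X,\hat u)\big)=\EE\int_0^T\big(\ip{\lambda_\ell-\lambda}{\av(\hat X)}+\ip{\gamma_\ell-\gamma}{\av(\hat u)}\big)dt,
\]
where $\lambda_\ell,\gamma_\ell$ are given by \eqref{elm} with every expectation replaced by $\av$. By independence, $\lambda_\ell-\lambda$ and $\gamma_\ell-\gamma$ are of order $\ell^{-1/2}$ in $L^2(dt\otimes d\PP)$. Optimality gives $\cB((\widetilde X+\hat X,u+\hat u),(\hat X,\hat u))=0$. Hence
\[
\delta\|\hat u\|^2\le-\cB\big((\widetilde X,u),(\hat X,\hat u)\big)\le c\,\ell^{-1/2}\|\hat u\| .
\]
It follows that $\EE\,\mathcal W_2^2(\mu_\ell,\mu_\ell')\le c/\ell$, where $\mu'_\ell$ is the empirical measure of the independent variables $X^i(T)$. For $s<1$, it is thus enough to prove the theorem for $\mu'_\ell$.

\emph{Step 2: the rates.} Suppose that $\mu$ has a finite moment of order $p>2$. By Fournier and Guillin \cite[Theorem 1]{FG}, $\EE\,\mathcal W_2^2(\mu_\ell',\mu)=O(\ell^{-s})$ for every $s<\min\{1/2,2/n,1-2/p\}$. This proves the positive assertion.

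Conversely, suppose that the estimate holds for some $s\in(0,1)$. For $\ell\ge2$, let $a_\ell$ be the least number such that $\PP(|X^*(T)|>a_\ell)\le1/\ell$. With probability at least $(1-1/\ell)^\ell\ge1/4$, the measure $\mu'_\ell$ is supported in the closed ball of radius $a_\ell$. The measure $\mu$ gives mass at least $1/(2\ell)$ to $\{|y|\ge a_{2\ell}\}$. Hence
\[
\frac{(a_{2\ell}-a_\ell)^2}{8\ell}\le\EE\,\mathcal W_2^2(\mu_\ell',\mu)\le c\,\ell^{-s}.
\]
Summing over dyadic $\ell$ gives $a_{2^j}\le c\,2^{j(1-s)/2}$. So $\mu$ has all moments of order less than $2/(1-s)$, that is, $s\le1-2/p^*$. The last two assertions follow by inserting the values of $p^*$ from Theorem~\ref{T2}.
\end{proof}

\end{document}
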